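# Which Losses Allow Efficient and Consistent Bipartite Matching?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial bipartite matching learns to predict matchings both efficiently and consistently under the Hamming loss. We determine how far this can be extended among losses that do not depend on how the items are named. Under a standard circuit hardness hypothesis, such a loss has an efficient and consistent convex surrogate only if, up to negligible error, it is an affine function of the Hamming distance on each of the two parity classes. Every loss in this four-dimensional family has such a surrogate. We also remove the restriction to surrogates. For losses meeting two mild conditions, *any* polynomial-time learner can reach inverse-polynomial regret only if the loss agrees with this family, to comparable accuracy, outside a bounded neighborhood of the correct matching. This condition is also sufficient. The proof extracts edge costs from an arbitrary loss and converts nonlinearity in the loss into a hard constraint problem.

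## 1 Introduction

Which ways of scoring a predicted matching can a learning algorithm optimize? Counting wrong pairs is one choice. An application might instead count the swaps needed to repair a prediction, penalize large errors superlinearly, or accept any prediction that is 90% correct.

Fathony et al. (2018) asked two things of a learner for matchings:

- **Efficiency:** training and prediction take polynomial time; and
- **Consistency:** optimizing the training objective leads to optimal predictions under the target loss.

They addressed both for the Hamming loss with an adversarial formulation, and left other losses to future work. Consistent surrogates are now known for every finite loss, but they are efficient only when an associated combinatorial problem is tractable. Which losses allow both properties has been studied one loss at a time.

We answer this question for losses that are invariant under renaming the items on either side. The answer is the family of *parity-Hamming losses*, which are affine in the Hamming distance once the parity of the error is fixed. We prove this in two forms: (1) a classification for arbitrary learning algorithms, under two mild conditions on the loss (Theorem 1); and (2) a classification for convex surrogates, without those conditions (Theorem 2). The lower bounds assume that finding cliques is hard. Thus, parity aside, the Hamming loss is essentially the only invariant loss for which an efficient and consistent convex surrogate exists.

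## 2 Previous Tractability and Intractability

### 2.1 Bipartite Matching Task

A perfect matching between two sets of size $n$ is a permutation in $S_n$. Products act from right to left. A loss is **invariant** if $\mathrm{loss}(\alpha\pi\beta,\alpha\sigma\beta)=\mathrm{loss}(\pi,\sigma)$ for all $\alpha,\beta\in S_n$. Equivalently,
$$\mathrm{loss}(\pi,\sigma)=f(\pi\sigma^{-1}),$$
where $f(\tau)$ depends only on the cycle lengths of $\tau$. The Hamming loss corresponds to $h(\tau)$, the number of points that $\tau$ moves.

Throughout, a loss is a sequence of such functions $f:S_n\to[0,1]$, one for each $n$, and $n$ is sufficiently large. Each function has $e^{\Theta(\sqrt n)}$ free values. We assume no relation between different $n$.

### 2.2 Performance Evaluation and Consistency

Given a distribution $D$ of true matchings, the **risk** of $\pi$ is $R_D(\pi)=\mathbb E_{\sigma\sim D}\,\mathrm{loss}(\pi,\sigma)$. Its **regret** is $R_D(\pi)-\min R_D$.

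A loss is **learnable** if, for every constant $c$, randomized circuits of polynomial size can turn independent samples from any $D$ into a matching with expected regret at most $n^{-c}$. The polynomial may depend on $c$. There are no input features here, so lower bounds also apply to every setting that permits constant features.

A **convex surrogate** is a nonnegative function $L(u,\sigma)$, convex in a score $u$ from a convex subset of $\mathbb R^d$, together with a decoder from scores to matchings. It is **consistent** (calibrated) if, for every $D$, the infimum of $\mathbb E_D L(u,\sigma)$ over scores with suboptimal decodings exceeds the unrestricted infimum. It is **efficient** if $d$ is polynomial in $n$ and approximate training and decoding yield a learner in the sense above.

Our lower bounds use the non-uniform form of the usual assumption about cliques.

**Hypothesis H.** *For every $C$ there is a $k$ such that, for all large $N$, detecting a $k$-clique in an $N$-vertex graph requires circuits of size greater than $N^C$.*

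This holds if 3-SAT needs exponential-size circuits at all large sizes (cf. Chen et al., 2006). By NP-completeness and padding, H implies that Max-Cut has no polynomial-size circuits on any infinite set of graph sizes.

### 2.3 Convex Surrogate Approach

Consistent surrogates can be built from least squares (Ramaswamy et al., 2013), adversarial games (Nowak-Vila et al., 2020), or smoothed games (Cao et al., 2025). All need optimization over the outputs.

Ramaswamy & Agarwal (2016) bound the dimension of consistent convex surrogates from below. Zhang (2026) recently applied their method to the Jaccard loss. Dimension alone does not decide efficiency. For example, $h^2$ has a consistent surrogate of dimension $O(n^4)$, yet we show that it is not learnable.

### 2.4 Median Complexity Approach

Minimizing empirical risk without features is a median problem. It is NP-hard for the Cayley (swap) distance (Popov, 2007), even with three inputs (Cunha et al., 2024). It is also NP-hard for powers $p>1$ of the Hamming distance on binary strings (Chen et al., 2019). These reductions use the particular form of the distance.

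Optimization over representations of $S_n$ was studied by Barvinok & Vershik (1988) and Onn (1993). Curticapean (2021) proved a dichotomy for the related counting problem of immanants. We know of no earlier classification of invariant matching losses.

## 3 Approach

We first describe the tractable losses and extend adversarial matching to them. We then state the two classifications.

### 3.1 Parity-Hamming Formulation

Let
$$\mathcal H=\mathrm{span}\{1,\ h,\ \mathrm{sgn},\ \mathrm{sgn}\cdot h\}.$$
Its members are the functions $g(\tau)=a_{\mathrm{sgn}\,\tau}+b_{\mathrm{sgn}\,\tau}\,h(\tau)$. Write $\mathbf Y(\sigma)$ for the permutation matrix of $\sigma$, and set
$$\phi(\sigma)=\big(1[\sigma\text{ even}]\,\mathbf Y(\sigma),\ 1[\sigma\text{ odd}]\,\mathbf Y(\sigma)\big)\in\mathbb R^{2n^2}.$$

We have $h(\pi\sigma^{-1})=n-\langle\mathbf Y(\pi),\mathbf Y(\sigma)\rangle$, and the entries of $\mathbf Y$ sum to $n$. A loss in $\mathcal H$ can therefore be written as $\langle w(\pi),\phi(\sigma)\rangle$, where $w(\pi)$ is linear in $\phi(\pi)$ and has bounded entries. The adversarial surrogate for these features is
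$$AL(u,\sigma)=\min_{P}\max_{\sigma'}\Big\{\mathbb E_{\pi\sim P}\,\mathrm{loss}(\pi,\sigma')+\langle u,\phi(\sigma')-\phi(\sigma)\rangle\Big\}.\tag{1}$$
It is nonnegative, and the minimax theorem shows that it is convex in $u$.

Let $P$ be $\epsilon$-optimal in Eq. (1), a property that does not depend on $\sigma$. Drawing $\sigma'$ from $D$ gives $\mathbb E_D AL(u,\sigma)\ge\mathbb E_P R_D(\pi)-\epsilon$. Taking $u=-w(\pi^*)$ for an optimal $\pi^*$ then shows that the least surrogate risk equals $\min R_D$.

By Carathéodory's theorem, we can reduce $P$ to at most $2n^2+1$ matchings without changing $\mathbb E_P\phi$. Its most likely matching $\hat\pi$ satisfies
$$R_D(\hat\pi)-\min R_D\le(2n^2+1)\Big(\mathbb E_D AL(u,\sigma)-\min_{u'}\mathbb E_D AL(u',\sigma)+\epsilon\Big).\tag{2}$$
The case $\epsilon=0$ gives consistency. Decoding from the predictor's strategy appears in Fathony et al. (2018), and the regret argument follows Cao et al. (2025).

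### 3.2 Optimization

The Hungarian algorithm alone does not supply best responses in Eq. (1), because the costs depend on parity. We use the standard reduction to even cycles.

**Lemma 1.** *For polynomially bounded integer edge costs, a cheapest perfect matching of prescribed parity can be found in randomized polynomial time.*

*Proof.* Solve the assignment problem, and suppose that the solution has the wrong parity. Subtract the dual potentials and relabel so that the solution is the identity. Costs are now nonnegative and vanish on the diagonal, and we seek a cheapest odd permutation. Every odd permutation contains a cycle of even length, so a single cheapest such cycle is optimal.

Replace each off-diagonal arc of cost $a$ by a path of $2na+1$ arcs. A cycle with $l\le n$ arcs and cost $A$ acquires length $2nA+l$. A shortest even directed cycle thus gives the answer, and Björklund et al. (2022) find one in randomized polynomial time. □

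By rounding, any linear function of $\phi$ with polynomially bounded coefficients can be optimized to any inverse-polynomial accuracy. Running follow-the-perturbed-leader for both players and averaging gives an $\epsilon$-equilibrium of Eq. (1) in time $\mathrm{poly}(n,1/\epsilon)$ (Freund & Schapire, 1999; Kalai & Vempala, 2005).

The adversary's strategy $Q$ supplies the $O(\epsilon)$-subgradient $\mathbb E_Q\phi-\phi(\sigma)$. Projected stochastic subgradient descent, over a bounded box containing every $-w(\pi)$, then reaches expected surrogate regret $O(\epsilon)$ in polynomial time. By Eq. (2), the surrogate is efficient.

### 3.3 Classification Analysis

Write $\bar f$ for the mean of $f$ on $S_n$, and $\mathrm{Sym}(Y)$ for the permutations that fix every point outside $Y$. For arbitrary learners we impose two conditions.

- **Partial credit.** There are constants $0<\gamma<1$ and $c_0$ such that the mean of $f$ on $\mathrm{Sym}(Y)$ is at most $\bar f-n^{-c_0}$ when $|Y|=\lfloor n^\gamma\rfloor+1$. That is, scrambling a small set of items is noticeably better than guessing.
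- **Swap monotonicity.** Replacing three 2-cycles by one 6-cycle never decreases $f$.

The second condition holds for every function of the Hamming distance.

**Theorem 1.** *Assume H. An invariant loss with partial credit and swap monotonicity is learnable if and only if the following holds. For every $c$ there is a constant $K$ such that, for all large $n$, some $g\in\mathcal H$ satisfies*
$$|f(\tau)-g(\tau)|\le n^{-c}\quad\text{whenever }h(\tau)\ge K.$$

**Theorem 2.** *Let $f$ be any invariant loss.*

*(a) If $f\in\mathcal H$, then $f$ has an efficient and consistent convex surrogate.*

*(b) Assume H. If $f$ has an efficient and consistent convex surrogate, then $\min_{g\in\mathcal H}\|f-g\|_\infty\le n^{-c}$ for every $c$ and all large $n$.*

Sections 3.1 and 3.2 prove Theorem 2(a). Appendices A and B contain the remaining proofs.

The main difficulty is that a reduction may use only nonnegative mixtures of translates of a loss about which almost nothing is known. We draw the true matching from a Gibbs distribution built from the loss itself. Regret then equals a scaled Kullback–Leibler divergence, and this lets us confine good predictions to a small symmetric group. Inside that group we recover arbitrary edge costs. Any noticeable interaction between two disjoint local changes then encodes a hard problem, while the absence of interactions forces the parity-Hamming form.

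Call $f$ a **counting loss** if it is integer-valued up to division by some $Q\le\mathrm{poly}(n)$. For such losses both classifications are exact.

**Corollary 3.** *Assume H. An invariant counting loss has an efficient and consistent convex surrogate if and only if it lies in $\mathcal H$ for all large $n$. Under the two conditions of Theorem 1, it is learnable if and only if, for some constant $K$ and all large $n$, it equals a member of $\mathcal H$ on $\{h\ge K\}$.*

*Proof.* On either domain, agreement with a member of $\mathcal H$ is equivalent to
$$(h_2-h_3)f(\tau_1)+(h_3-h_1)f(\tau_2)+(h_1-h_2)f(\tau_3)=0$$
for all triples of equal parity, where $h_i=h(\tau_i)$. The left side is a multiple of $1/Q$. The theorems bound it by $3n^{1-c}$, so it vanishes when $c$ is large enough. The converses are immediate. □

## 4 Evaluation of Specific Losses

Table 1 applies the classifications, with each loss divided by its maximum.

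*Table 1. Classification of some invariant losses under H.*

| Loss | Learnable | Efficient consistent surrogate |
|---|---|---|
| Hamming, $h$ | yes | yes |
| $h+1[\tau\text{ odd}]$ | yes | yes |
| Exact-match bonus, $h+1[h>0]$ | yes | no |
| Five free mistakes, $\max(h-5,0)$ | yes | no |
| $h^p$ for fixed $p>0$, $p\ne1$ | no | no |
| $1[h>\alpha n]$ or $\min(h,\alpha n)$, for fixed $0<\alpha<1$ | no | no |
| Cayley distance | no | no |
| Longest cycle length minus one | no | no |

All these losses are swap monotone. They give partial credit because they are $o(1)$ when $h=O(\sqrt n)$ and have mean $\Omega(1)$.

The powers, thresholds and truncations stay a constant distance from every affine function of $h/n$. For the last two rows, compare an $n$-cycle with a fixed-point-free permutation of the same parity that has $n/2-O(1)$ two-cycles. Members of $\mathcal H$ give these the same value, whereas the normalized losses differ by a constant.

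Partial credit cannot be dropped from Theorem 1. Consider
$$f(\tau)=\tfrac12\,1[\tau\ne\mathrm{id}]+\tfrac12\,1[\tau\text{ has at least }n/6\text{ three-cycles}].$$
This loss is swap monotone and far from $\mathcal H$ on $\{h\ge K\}$. Every matching outside a polynomial-size sample has empirical risk at least $1/2$, and a uniformly random matching attains $1/2$ with overwhelming probability. Choosing the best among the samples and one random matching therefore learns $f$.

## 5 Conclusions and Future Work

We have classified the invariant matching losses that admit efficient and consistent convex surrogates. Under two mild conditions, arbitrary algorithms gain only the freedom to change the loss on predictions with boundedly many mistakes.

Our lower bounds concern worst-case distributions and inverse-polynomial regret. Constant-factor approximation remains to be classified, as do arbitrary learners for losses that violate either condition.

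## Appendix A. Proof of Theorem 1

Throughout this appendix, $f$ gives partial credit. Put $m=\lfloor n^\gamma\rfloor$ and $\delta=n^{-c_0}$, and let $X$ be any set of $m$ points. Fix an inverse polynomial $\eta$ and an even constant $k\ge4$.

A quantity is **noticeable** if it is at least $n^{-C}$, where $C$ may depend on $c_0$ and on the exponent of $\eta$, but not on $k$.

### A.1 Enforcing Sets of Matchings

A **risk function** is a function $F(\pi)=\mathbb E_\tau f(\pi\tau)$, where $\tau$ has any distribution. It is the risk when the true matching is $\tau^{-1}$. Risk functions are closed under mixtures. They are also closed under $F\mapsto F(\alpha\,\cdot\,\beta)$, since $f(\alpha\pi\beta\tau)=f(\pi\beta\tau\alpha)$. The uniform distribution gives a constant risk function.

A set $\Sigma$ is **enforced with gap $a$** if some risk function is constant on $\Sigma$ and at least $a$ larger everywhere else. We nest constraints by the weighting device familiar from valued constraint satisfaction (Cohen et al., 2006).

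**Lemma 2.** *Suppose $F$ enforces $\Sigma$ with gap $a\le1$. Suppose the risk function $F'$ is constant on $\Sigma'\subseteq\Sigma$ and larger by at least $b\le1$ on $\Sigma\setminus\Sigma'$. Then $(1-a/4)F+(a/4)F'$ enforces $\Sigma'$ with gap $ab/4$.*

*Proof.* The excess is at least $ab/4$ on $\Sigma\setminus\Sigma'$. Outside $\Sigma$ it is at least $(1-a/4)a-a/4\ge a/2$. □

**Lemma 3.** *The group $\mathrm{Sym}(X)$ is enforced with noticeable gap.*

*Proof.* Fix $y\notin X$ and let $Y=X\cup\{y\}$. Define
$$G(\tau)=\mathbb E_{\kappa\in\mathrm{Sym}(Y)}f(\kappa\tau).$$
This function is invariant under left and right multiplication by $\mathrm{Sym}(Y)$, and under conjugation by $\mathrm{Sym}(Y^c)$. Its mean is $\bar f$, and $G(\mathrm{id})\le\bar f-\delta$.

Let $D(\tau)\propto e^{-\beta G(\tau)}$, with $\beta=2\ln(n!)/\delta$. The entropy of $D$ is at most $\ln n!$, so
$$\mathbb E_DG\le\min G+\ln(n!)/\beta\le\bar f-\delta/2.$$
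Hence $D$ has total variation distance at least $\delta/2$ from the uniform distribution.

Set $D_\pi(\tau)=D(\pi\tau)$ and $\|\pi\|=\mathrm{TV}(D,D_\pi)$. Then $\|\pi\pi'\|\le\|\pi\|+\|\pi'\|$ and $\|\pi^{-1}\|=\|\pi\|$. This seminorm is invariant under conjugation by $\mathrm{Sym}(Y)\times\mathrm{Sym}(Y^c)$. The average of all $D_\pi$ is uniform, so some permutation has seminorm at least $\delta/2$.

Let $F_Y(\pi)=\mathbb E_{\tau\sim D}f(\pi\tau)$. Right invariance of $D$ gives $F_Y(\pi)=\mathbb E_DG(\pi\tau)$. By the definition of $D$ and Pinsker's inequality,
$$F_Y(\pi)-F_Y(\mathrm{id})=\frac1\beta\,\mathrm{KL}(D\,\|\,D_\pi)\ge\frac2\beta\|\pi\|^2.\tag{3}$$
The left side vanishes on $\mathrm{Sym}(Y)$.

Suppose $\pi Y\ne Y$. Call a transposition *crossing* if exactly one of its points lies in $Y$. We claim that some crossing transposition has seminorm at most $4\|\pi\|$.

- If $\pi Y$ meets $Y$, then $\pi$ conjugates some transposition of $Y$ to a crossing one. The latter has seminorm at most $2\|\pi\|$.
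- Otherwise $\pi$ conjugates transpositions of $Y$ to transpositions of $Y^c$, so every transposition of $Y^c$ has seminorm at most $2\|\pi\|$. Choose $v\in\pi^{-1}Y$ and $v'\notin Y\cup\pi^{-1}Y$. Then $\pi(v\,v')\pi^{-1}$ is crossing and has seminorm at most $4\|\pi\|$.

All crossing transpositions have equal seminorm, and every permutation is a product of at most $3n$ of them. Thus $\|\pi\|\ge\delta/(24n)$, and the right side of Eq. (3) is noticeable.

Finally, average $F_Y$ over $y\notin X$. A permutation that preserves every set $X\cup\{y\}$ lies in $\mathrm{Sym}(X)$, so this average has the required gap. □

**Lemma 4.** *There is a noticeable $b$ such that, for all $v,v'\in X$, some risk function equals $\mathrm{const}+b\cdot1[\pi(v)=v']$ on $\mathrm{Sym}(X)$.*

*Proof.* Fix $y\in X$, put $X_0=X\setminus\{y\}$, and let $G_0(\tau)=\mathbb E_{\kappa\in\mathrm{Sym}(X_0)}f(\kappa\tau)$. By partial credit, two values of $G_0$ differ by at least $\delta$. Join their arguments by at most $3n$ transpositions crossing $X_0$. This yields $\tau$ and a crossing transposition $t$ with
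$$|G_0(t\tau)-G_0(\tau)|\ge\delta/(3n).$$
After conjugating by $\mathrm{Sym}(X_0^c)$, we may assume $t\in\mathrm{Sym}(X)$.

The function $F(\pi)=G_0(\pi\tau)=\mathbb E_\kappa f(\pi\tau\kappa)$ is a risk function. On $\mathrm{Sym}(X)$ it depends only on $\pi^{-1}(y)$, and two of its values there differ by at least $\delta/(3n)$.

Let $v$ be a maximizing value of $\pi^{-1}(y)$. Averaging $F(\pi\kappa)$ over $\kappa\in\mathrm{Sym}(X\setminus\{v\})$ gives $\mathrm{const}+b\cdot1[\pi(v)=y]$, with $b\ge\delta/(3nm)$. Left and right translations give all other pairs. □

### A.2 Encoding Hard Problems

A **star** consists of a pivot $p_i$ and a set $V_i$ of leaves. Consider $r$ disjoint stars with $s\ge2$ leaves each, where $r$ is even and $r(s+1)\le m$. By invariance, we may assume that they lie in $X$. For $x\in V_1\times\dots\times V_r$, define the even permutation
$$\pi_x=\prod_{i=1}^r(p_i\ x_i).$$

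These are exactly the members of $\mathrm{Sym}(X)$ that use only arcs between a pivot and its own leaves, and loops at non-pivots. Average the functions of Lemma 4 over all other arcs. Lemmas 2 and 3 then show that $\Sigma=\{\pi_x\}$ is enforced with noticeable gap.

We say that $f$ **encodes** an optimization problem if its candidate solutions are represented by permutations $\pi_x$ and, for each input, the set of optimal solutions is enforced with noticeable gap. We require the enforcing function to be a mixture with input-independent weights, in which each component depends on at most one input bit.

We use two problems, each with at most $n^2$ input bits. One is Max-Cut. The other is $\mathrm{CSP}(r,s)$: given forbidden pairs of leaves from distinct stars, choose $x$ using as few forbidden pairs as possible. Note that $\mathrm{CSP}(r,2)$ contains Max-Cut on $r$ vertices. Also, $\mathrm{CSP}(r,s)$ contains the detection of cliques of any given size at most $r$ in $s$-vertex graphs.

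**Lemma 5.** *If a learnable loss encodes either problem, then that problem has circuits of size $n^C$. The exponent $C$ depends only on the loss and on the exponent of the gap.*

*Proof.* Use a learner whose expected regret is at most half the gap. It returns an optimal solution with probability at least $1/2$.

To generate each sample, draw a mixture component, and draw one permutation for each value of the bit on which that component depends. These draws do not depend on the input, which only selects between them.

Repeat the learner independently $n^2+1$ times. By a union bound over inputs, some fixed outcome of all draws and coins has a successful run on every input, as in Adleman (1978). Hard-wire that outcome and return the best candidate found. □

An **$(r,s)$-test** consists of stars, leaves $w_1\in V_1$ and $w_2\in V_2$, and a permutation $\rho\in S_n$ such that, for all $x$,
$$f(\pi_x\rho)=A_0+A_1\,1[x_1=w_1]+A_2\,1[x_2=w_2]+\Delta\,1[x_1=w_1,\,x_2=w_2].$$
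We call $\Delta$ its **interaction**.

**Lemma 6.** *If some $(r,s)$-test has $|\Delta|\ge\eta$, then $f$ encodes $\mathrm{CSP}(r,s)$.*

*Proof.* On $\Sigma$, Lemma 4 provides $\mathrm{const}+a\cdot1[x_i=v]$ for every $|a|\le b/m$. Negative coefficients come from averaging over the other leaves, and smaller magnitudes come from mixing with a constant.

Since $|A_1|,|A_2|\le1$, we can cancel the test's unary terms. Give the test weight $\theta=b/(3m)$. Give weight $1/3$ to each of the unary functions with coefficients $-3\theta A_1$ and $-3\theta A_2$, and the remaining weight to a constant. Conjugation now gives, for every pair of leaves $v\in V_i$ and $v'\in V_j$ with $i\ne j$, a risk function equal on $\Sigma$ to
$$\mathrm{const}+\theta\Delta\cdot1[x_i=v,\,x_j=v'].$$

Form an equally weighted mixture with one component per pair. If $\Delta>0$, use this function for forbidden pairs and a constant for allowed pairs. If $\Delta<0$, do the reverse.

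Every $x$ uses exactly $\binom r2$ pairs. In both cases the mixture is therefore, on $\Sigma$, a constant plus a noticeable multiple of the number of forbidden pairs used. Apply Lemma 2. □

### A.3 Small Interactions Force Linearity

Put
$$q=2\lfloor m/6\rfloor,\qquad N=\lfloor m/k\rfloor-1,\qquad K=3k+18.$$
Call $\tau$ **generic** if $h(\tau)\ge K$ and at most $n/2$ points lie on its 2-cycles.

**Lemma 7.** *Suppose all $(q,2)$-tests and $(k,N)$-tests have $|\Delta|<\eta$. Then, for every generic $\tau$ and all disjoint 3-cycles $\omega_1,\omega_2$,*
$$|f(\tau)-f(\omega_1\tau)-f(\omega_2\tau)+f(\omega_1\omega_2\tau)|\le4\eta.\tag{4}$$

*Proof.* Write $\omega_i=(p_i\,w_i')(p_i\,w_i)$, and reserve these six points. At least one of the following cases holds.

*Case 1: at least $n/4$ points lie on cycles of length at least three.* Then $\tau$ contains at least $n/20$ disjoint paths on three points. For $3\le i\le q$, choose such paths $v_i\to v_i'\to p_i$ avoiding the reserved points. Set $V_i=\{v_i,v_i'\}$ for $i\ge3$, and $V_i=\{w_i,w_i'\}$ for $i=1,2$.

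Let $x^\circ=(w_1,w_2,v_3,\dots,v_q)$ and $\rho=\pi_{x^\circ}\tau$. Each $(v_i\,v_i')$ is a cycle of $\rho$, so it commutes with $\rho$. Conjugating by it shows that $f(\pi_x\rho)$ does not depend on $x_i$ for $i\ge3$.

We thus have a $(q,2)$-test. Its four values are those in Eq. (4), so the expression there is its interaction.

*Case 2: at least $n/4$ points are fixed.* Since $h(\tau)\ge3k+18$, there are $k+6$ disjoint non-loop arcs in $\tau$. For $3\le i\le k$, choose such arcs $v_i\to p_i$ avoiding the reserved points. Also choose disjoint sets $W_1,\dots,W_k$, each consisting of $N-1$ unreserved fixed points. Put $V_i=W_i\cup\{v_i\}$ for $i\ge3$.

Let $x^\circ=(w_1,w_2,v_3,\dots,v_k)$ and $\rho=\pi_{x^\circ}\tau$. Then $\rho$ fixes $W_1,W_2,V_3,\dots,V_k$ pointwise. For $i=1,2$, allow $x_i$ to range over $W_i\cup\{w_i,w_i'\}$. By conjugation, $f(\pi_x\rho)$ depends only on $x_1$ and $x_2$, and is unchanged when either varies within its set $W_i$.

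Adding one of $w_i,w_i'$ to $W_i$, for $i=1,2$, therefore gives four $(k,N)$-tests. The expression in Eq. (4) is a signed sum of their interactions. □

**Lemma 8.** *If Eq. (4) holds for all generic $\tau$ and all disjoint 3-cycles, then some $g\in\mathcal H$ satisfies $|f-g|=O(n^2\eta)$ on all generic permutations.*

*Proof.* Work within one parity class. For a 3-cycle $\omega$ with support $Z$, write
$$\partial_\omega f(\tau)=f(\omega\tau)-f(\tau).$$
If the points of $Z$ lie on three distinct cycles of $\tau$, multiplication by $\omega$ joins those cycles. We call this a **merge**. Merges preserve parity and genericity. Permutations with at most eight cycles are generic.

*Step 1. If $\tau,\tau'$ are generic, have equal parity, and have inverses that agree on $Z$, then $|\partial_\omega f(\tau)-\partial_\omega f(\tau')|=O(n\eta)$.*

By Eq. (4), it suffices to connect them through generic permutations using $O(n)$ left multiplications by 3-cycles in $\mathrm{Sym}(Z^c)$.

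Both permutations lie in the coset $\mathrm{Sym}(Z^c)\tau$. Let $\bar\tau\in\mathrm{Sym}(Z^c)$ be obtained by deleting $Z$ from the cycle notation of $\tau$. For $\alpha\in\mathrm{Sym}(Z^c)$ we have $\overline{\alpha\tau}=\alpha\bar\tau$. Deletion therefore identifies the coset with $\mathrm{Sym}(Z^c)$. It removes at most three cycles.

Apply merges until $\bar\tau$ and $\bar\tau'$ have at most two cycles. These operations are also merges of $\tau$ and $\tau'$. By parity, the two reduced permutations now have equally many cycles. If they have two, multiply $\bar\tau$ by a transposition that joins its cycles and by another that splits the result into the cycle lengths of $\bar\tau'$.

The reduced permutations are now conjugate, so they differ by at most $n$ conjugations by transpositions. Each such conjugation is a left multiplication by two transpositions, because
$$t\bar\tau t=(t\cdot\bar\tau t\bar\tau^{-1})\,\bar\tau.$$
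A product of two transpositions is a product of at most two 3-cycles. After the initial merges, every reduced permutation along this route has at most four cycles. The corresponding full permutation has at most seven and is generic. This proves Step 1.

*Step 2. The effect of a merge depends only on its effect on $h$.*

Say that $(\omega,\tau)$ has *pattern $j$* if $\tau$ fixes exactly $j$ points of $Z$ and $\tau^{-1}$ sends the other points of $Z$ outside $Z$. Two pairs with the same pattern can be conjugated so that their 3-cycles coincide and their inverses agree on $Z$. Step 1 therefore gives numbers $e_0,\dots,e_3$ with
$$\partial_\omega f(\tau)=e_j+O(n\eta)$$
for all generic $\tau$ of our parity with pattern $j$. A merge that absorbs $j$ fixed points has pattern $j$ and increases $h$ by $j$.

Take $\tau$ with pattern $0$ and at most two cycles. Then $\omega\tau$ and $\omega^2\tau$ are also generic with pattern $0$. The three values of $\partial_\omega f$ sum to zero, so $e_0=O(n\eta)$.

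Next take $\tau$ with three fixed points and four or five other cycles, according to parity. Join the fixed points and four of the other cycles into one cycle by three merges. This can be done with patterns $(1,1,1)$, $(2,1,0)$ or $(3,0,0)$, and the final cycle lengths are the same. Hence $e_j=je_1+O(n\eta)$ for all $j$.

*Step 3. Reduction to at most two cycles.*

The function $f-e_1h$ changes by $O(n\eta)$ under each merge of a generic permutation. At most $n/2$ merges lead to one or two cycles, according to parity.

All $n$-cycles are conjugate. For $a\le n/2$, the cycle types $(a,n-a)$ and $(1,n-1)$ each arise by one merge from $(a,1,1,n-a-2)$. Thus $f-e_1h$ is constant up to $O(n^2\eta)$ on the generic permutations of our parity. Combining the two parities gives $g$. □

### A.4 Permutations with Many Swaps

**Lemma 9.** *Suppose $g\in\mathcal H$ and $|f-g|\le E$ on generic permutations. If $f(\tau)<g(\tau)-E-n\eta$ for some $\tau$ with $h(\tau)\ge K$, then $f$ encodes Max-Cut on $q/2$ vertices.*

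*Proof.* Let $n_2(\tau)$ count 2-cycles. Choose $\tau^*$ minimizing $f-g+\eta n_2$ over $\{h\ge K\}$. Then $f(\tau^*)-g(\tau^*)<-E$. So $\tau^*$ is not generic and has more than $n/4$ two-cycles.

Let $\psi(j)$ be the value of $f$ after $j$ disjoint triples of these 2-cycles are merged into 6-cycles. Such merges preserve $h$ and parity, and hence $g$. Minimality gives
$$\psi(j)\ge\psi(0)+3j\eta.\tag{5}$$

Take $q$ stars, each with two leaves labeled $0$ and $1$. Pair the stars in any way. Within each pair, choose a bijection that sends pivot to pivot. Some conjugate $\rho$ of $\tau^*$ exchanges paired stars through these bijections.

On a pair of stars, $\pi_x\rho$ has three 2-cycles if the selected leaves correspond. Otherwise its square acts as a 3-cycle on each star, so it has one 6-cycle. Therefore $f(\pi_x\rho)=\psi(j)$, where $j$ counts the pairs whose selected leaves do not correspond.

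Name the stars $i$ and $i'$ for $1\le i\le q/2$. Pairing each $i$ with $i'$ and preserving labels enforces $x_i=x_{i'}$ for all $i$, by Eq. (5) and Lemma 2.

For a graph edge $ij$, instead pair $i$ with $j$ and $i'$ with $j'$, reversing the labels in these two pairs. Keep all other pairs as before. On the enforced set, this risk function equals $\psi(0)$ if $x_i\ne x_j$ and $\psi(2)$ otherwise.

Average these functions over vertex pairs, using constants for non-edges. Another application of Lemma 2 enforces the maximum cuts. □

### A.5 Completing the Proof

*Necessity.* Suppose $f$ is learnable. Given $c$, put $\eta=n^{-c-3}$.

Each encoding above would yield circuits of size $n^C$ by Lemma 5, with $C$ independent of $k$. For every fixed $k$ and large $n$, we have $n^C\le N^{2C/\gamma}$. Choose an even $k\ge4$ that is at least the clique size supplied by H for the exponent $2C/\gamma+1$.

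For all large $n$, H now rules out encodings of $\mathrm{CSP}(k,N)$, of $\mathrm{CSP}(q,2)$, and of Max-Cut on $q/2$ vertices. Lemmas 6–8 give $g\in\mathcal H$ with $|f-g|\le E=O(n^2\eta)$ on generic permutations. Lemma 9 gives $f-g\ge-E-n\eta$ throughout $\{h\ge K\}$.

For a non-generic $\tau$ in this set, merge triples of 2-cycles until it becomes generic. This preserves $g$, and by swap monotonicity it does not decrease $f$. Hence $f(\tau)-g(\tau)\le E$. For large $n$, both errors are at most $n^{-c}$.

*Sufficiency.* Fix an integer $c$, and take $K$ and $g$ as in the theorem. The coefficients of $g$ are bounded. Round them to multiples of $n^{-c-1}$, and likewise round the constantly many values of $f$ on $\{h<K\}$.

Let $f_1$ equal the rounded $g$ on $\{h\ge K\}$ and the rounded $f$ elsewhere. Then $\|f-f_1\|_\infty=O(n^{-c})$. Draw $T=n^{2c+2}$ samples. By Hoeffding's inequality and a union bound over $S_n$, an empirical minimizer for $f_1$ has expected $f$-regret $O(n^{-c})$.

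To find one, enumerate the set $\mathcal B$ of matchings at Hamming distance less than $K$ from some sample. Its size is at most $Tn^{2K}$. Outside $\mathcal B$, the empirical risks of $f_1$ and the rounded $g$ coincide.

On each parity class, the latter risk is an assignment cost plus a constant, and scaling makes its coefficients polynomially bounded integers. Lemma 1 minimizes it, even with forced or forbidden edges, which can be imposed by large costs. Lawler's (1972) procedure therefore lists the best $|\mathcal B|+1$ matchings in polynomial time. Repetition makes the oracle's failure probability negligible.

This list contains a best matching outside $\mathcal B$. Comparing it with the members of $\mathcal B$ gives an empirical minimizer for $f_1$. Since $c$ was arbitrary, $f$ is learnable. □

## Appendix B. Proof of Theorem 2(b)

Expand $f=\sum_\lambda a_\lambda\chi_\lambda$ in irreducible characters, and let $d_\lambda=\chi_\lambda(\mathrm{id})$. Transposing a partition multiplies its character by $\mathrm{sgn}$. The space $\mathcal H$ is spanned by the characters of $(n)$, $(n-1,1)$, and their transposes.

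We use three published facts.

1. If a fully supported distribution gives all predictions equal risk, every consistent convex surrogate has dimension at least the affine dimension of the loss vectors minus one (Ramaswamy & Agarwal, 2016).
2. For every $C$ there is an $\ell_0$ such that, for large $n$, the bound $d_\lambda\le n^C$ forces $\lambda$ or its transpose to have first row of length at least $n-\ell_0$ (Rasala, 1977).
3. If $\nu$ has first row of length $n-\ell$, then $\chi_\nu$ is a polynomial in the cycle counts $n_1,n_2,\dots$ that depends only on the other rows. It has weighted degree $\ell$ when $n_i$ has weight $i$, and $n_1^\ell$ has a positive coefficient (see Garsia & Goupil, 2009).

**Isolating a character.** Under the uniform distribution, all predictions have equal risk. The loss vectors have equal sums and equal Euclidean norms. After duplicates are removed, each is therefore uniquely optimal for some perturbation of the uniform distribution, as Ramaswamy and Agarwal require.

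The loss matrix is a convolution operator of rank $\sum_{a_\lambda\ne0}d_\lambda^2$. By Fact 1, this rank is polynomial. By Fact 2, only constantly many coefficients $a_\lambda$ are nonzero.

Suppose that, for some $c$, the distance from $f$ to $\mathcal H$ exceeds $n^{-c}$ for infinitely many $n$. Since $|\chi_\lambda|\le d_\lambda$, for each such $n$ there is a character $\chi_\lambda\notin\mathcal H$ with
$$\mu:=|a_\lambda|/d_\lambda\ge n^{-O(1)}.$$
Write $\chi_\lambda=z\chi_\nu$, where $z$ is either $1$ or $\mathrm{sgn}$, and $\nu$ has first row of length $n-\ell$ with $2\le\ell\le\ell_0$. Put $\zeta=\chi_\nu/d_\nu$. Fact 3 gives, uniformly in $\tau$,
$$\zeta(\tau)=\big(1-h(\tau)/n\big)^\ell+O(1/n).\tag{6}$$

**A hard auxiliary loss.** By Eq. (6), the loss $f'=(1-\zeta)/2$ gives partial credit with $\gamma=1/2$.

Consider three single cycles whose lengths are odd, form an arithmetic progression, and are approximately $n/4$, $n/2$ and $3n/4$. They are generic and even. Strict convexity in Eq. (6) shows that $f'$ is a constant distance from $\mathcal H$ on these three permutations.

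Apply Lemmas 6–8 to $f'$ with $\eta=n^{-3}$. For every even constant $k\ge4$ and all large $n$ under consideration, $f'$ encodes $\mathrm{CSP}(q,2)$ or $\mathrm{CSP}(k,N)$. The exponent of the gap does not depend on $k$.

**Transferring the encoding.** Fix $\tau$, and draw $\xi$ with density $1\pm\chi_\lambda(\xi)/d_\lambda$ relative to the uniform distribution. Character orthogonality gives
$$\mathbb E_\xi f(\pi\tau\xi)=\bar f\pm\frac{a_\lambda}{d_\lambda}\,z(\pi\tau)\,\zeta(\pi\tau).$$
Choose the sign, depending on $\tau$, to make this equal to $\bar f-\mu z(\pi)\zeta(\pi\tau)$. Thus every risk function $F$ of $f'$ yields a risk function
$$\bar f+\mu\,z(\pi)\big(2F(\pi)-1\big)\tag{7}$$
of $f$. This transformation respects mixtures. If $z=1$, it already transfers the encoding.

Suppose $z=\mathrm{sgn}$. Let $F$ be an encoding function for $f'$. Let $F_0$ be the risk function of $f'$ for the uniform distribution on $\mathrm{Sym}(X)$, and put $\Psi=1-2F_0$. Then
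$$\Psi(\pi)=\mathrm{tr}\big(M(\pi)\Pi\big)/d_\nu,$$
where $M$ is an orthogonal representation with character $\chi_\nu$ and $\Pi$ projects onto its $\mathrm{Sym}(X)$-invariant vectors. Hence $\Psi$ attains its maximum at every member of $\mathrm{Sym}(X)$. By Eq. (6), that maximum is $1-o(1)$, and $\Psi\ge-o(1)$ everywhere.

Apply Eq. (7) to $F^*=0.9F_0+0.1F$. The encoded solutions are even members of $\mathrm{Sym}(X)$, so they retain a noticeable gap among even permutations. On the optimal solutions, $z(2F^*-1)\le-0.8+o(1)$. On odd permutations, $z(2F^*-1)\ge-0.1-o(1)$. The encoding therefore transfers in this case too.

In both cases, $f$ encodes $\mathrm{CSP}(q,2)$ or $\mathrm{CSP}(k,N)$ for infinitely many $n$, with an inverse-polynomial gap whose exponent is independent of $k$. An efficient surrogate makes $f$ learnable, and the proof of Lemma 5 does not use partial credit. That lemma contradicts H once $k$ is large enough. □
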